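\documentclass[amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the Carnevale-Hines spike time bound
when excitation decays at least as fast as inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Carnevale-Hines scheme simulates a current-based leaky integrate-and-fire
neuron with exponential excitation and double exponential inhibition by
jumping to Newton estimates of the next spike time. Van Elburg and van Ooyen
showed that, between synaptic events, the scheme never skips a threshold
crossing, provided no excitatory decay time exceeds an inhibitory decay time.
Their proof bounds the exact solution with a comparison lemma for double
exponentials and then distinguishes several cases. We prove the full result in
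a few lines, without the exact solution, the lemma or any case distinction.
The argument starts at the crossing. The net synaptic current is positive
there, so it has been positive and decreasing since the last event, and this
makes the initial slope of the membrane potential larger than its mean slope.
The membrane time constant and the inhibitory rise times are arbitrary, and
time constants are allowed to coincide.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

A neuron collects synaptic currents on its membrane and fires when they have
depolarized it far enough. The integrate-and-fire model, which goes back to
Lapicque \cite{Lapicque}, reduces this behavior to a leaky capacitor with a
threshold. With linear synapses the state of the model is easily advanced from
one input to the next. The harder task in an event-based simulation is to make
sure that no spike lies in the interval that is jumped over.

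Many methods address this task. They include polynomial root finding
\cite{Brette}, iterated lower bounds on the spike time \cite{Cessac}, tests in
state space \cite{Krishnan} and root solvers applied to a bracketed spike
\cite{Morrill}. The scheme of Carnevale and Hines \cite{Hines,Book}, used in
the IntFire4 mechanism of the NEURON simulator, simply follows the tangent of
the membrane potential up to threshold. They justified this for
$\tau_e<\tau_j<\tau_i<\tau_m$, where the four symbols stand for the excitatory
decay time, the inhibitory rise time, the inhibitory decay time and the
membrane time constant. Van Elburg and van Ooyen \cite{EO} pointed out that
cortical neurons often violate this ordering. They proved that it is enough
for excitation to decay at least as fast as inhibition, for any number of
synaptic subtypes. Their theorem is the subject of this paper.

The proof in Ref.~\cite{EO}, which extends that of Ref.~\cite{Book}, is the
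only formal proof of the theorem known to us. It starts from the membrane
potential in closed form and applies a comparison lemma for double
exponentials to it repeatedly. It then branches on the sign of the initial
slope, on the sign of the initial potential, and on whether the membrane is
faster than the slowest excitatory synapse. The same paper also contains an
informal physical analysis, and this is the closest antecedent of our
argument. It observes that a slope which never exceeds its initial value would
suffice, that rising or slowly decaying inhibition only speeds up the fall of
the net current, and that the leak cannot carry the potential to threshold.
That analysis also runs forward in time and treats several regimes separately.

What we add is that these observations become a short and complete proof when
one starts at the threshold crossing. Looking backward from threshold has been
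used by Krishnan et al.\ \cite{Krishnan} to construct spike detection tests.
Here it serves to fix one sign, after which only the standard integrating
factor and the mean value theorem are needed. We proceed in three stages. We
first recall the model and the scheme, then explain the physical idea, and
finally give the proof.

\section{Model and integration scheme}
\label{sec:model}

We use the model and the notation of Ref.~\cite{EO}. For each time constant
$\tau_x>0$ we write $k_x=1/\tau_x$, and a prime denotes a time derivative.

\subsection{Integrate-and-fire model with synaptic currents}

The neuron has finitely many excitatory subtypes $\nu$, with variables
$e_\nu$, and finitely many inhibitory subtypes $\mu$, with variables $i_\mu$
and auxiliary variables $j_\mu$. Between events they obey
\begin{equation}
e_\nu'=-k_{e_\nu}e_\nu,\qquad
j_\mu'=-k_{j_\mu}j_\mu,\qquad
i_\mu'=-k_{i_\mu}i_\mu+a_{j_\mu}j_\mu .
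\label{eq:syn}
\end{equation}
The membrane potential $m$, measured from rest, is driven by the net synaptic
current $I$:
\begin{equation}
m'=-k_m m+I,\qquad
I=\sum_\nu a_{e_\nu}e_\nu+\sum_\mu a_{i_\mu}i_\mu .
\label{eq:mem}
\end{equation}
All normalization constants $a_x$ are positive. The neuron fires and $m$ is
reset to $0$ when $m$ reaches a threshold $\theta>0$, usually scaled to $1$.

An excitatory event adds a nonnegative weight to some $e_\nu$, and an
inhibitory event adds a nonpositive weight to some $j_\mu$. The states of the
model are those with
\begin{equation}
e_\nu\geq0,\qquad j_\mu\leq0,\qquad i_\mu\leq0 .
\label{eq:signs}
\end{equation}
Events preserve these signs. So do equations (\ref{eq:syn}), because $e_\nu$
and $j_\mu$ decay exponentially and
$(e^{k_{i_\mu}t}i_\mu)'=a_{j_\mu}e^{k_{i_\mu}t}j_\mu\leq0$.

\subsection{The Newton step of Carnevale and Hines}

Let an event have been handled at time $t_0$, leaving the neuron with
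potential $m_0<\theta$ and slope $m_0'=-k_m m_0+I(t_0)$. If $m_0'\leq0$, the
scheme waits for the next synaptic input. If $m_0'>0$, it schedules a
self-event at
\begin{equation}
t_e=t_0+\frac{\theta-m_0}{m_0'} .
\label{eq:newton}
\end{equation}
At the next event of either kind it brings the state up to date, emits a spike
if $m$ is within a small tolerance of $\theta$, and repeats the procedure.

Two things must therefore be true in the absence of further input. For
$m_0'\leq0$ threshold must never be reached, and for $m_0'>0$ it must not be
reached before $t_e$. The theorem of Ref.~\cite{EO} asserts both under the
condition
\begin{equation}
\tau_{e_\nu}\leq\tau_{i_\mu}\quad\text{for all $\nu$ and $\mu$.}
\label{eq:cond}
\end{equation}
That paper also adopts the convention $\tau_{j_\mu}<\tau_{i_\mu}$, and its
formulas divide by differences of rates. We assume nothing about the time
constants beyond (\ref{eq:cond}).

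\section{The Newton estimate precedes threshold passage}
\label{sec:proof}

Throughout this section we consider a solution of (\ref{eq:syn}) and
(\ref{eq:mem}) for $t\geq t_0$, with the signs (\ref{eq:signs}) and without
further events or resets.

\subsection{What does a spike reveal about its past? The physical idea}

Seen forward in time, the neuron has several options. Excitation may win,
inhibition may win, or a hyperpolarized membrane may be pulled upward by the
leak as inhibition wears off. In the last situation $m$ can rise above its
tangent, which is why a forward analysis has to treat it separately.

Seen backward from a spike, only one option remains. At threshold the leak
points downward, so the net synaptic current must be depolarizing. If
excitation fades at least as fast as inhibition, it can lose its lead but
never regain it. The net current has therefore been depolarizing, and fading,
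ever since $t_0$. The next two subsections turn this into a proof.

\subsection{A lemma on the net synaptic current}

\begin{lemma}
\label{lem:current}
If (\ref{eq:cond}) holds, then $I'\leq-kI$ for some constant $k>0$.
\end{lemma}

\begin{proof}
By (\ref{eq:cond}) we can choose $k>0$ with $k_{i_\mu}\leq k\leq k_{e_\nu}$
for all $\mu$ and $\nu$. Equations (\ref{eq:syn}) give
\[
I'+kI=\sum_\nu a_{e_\nu}(k-k_{e_\nu})\,e_\nu
     +\sum_\mu a_{i_\mu}(k-k_{i_\mu})\,i_\mu
     +\sum_\mu a_{i_\mu}a_{j_\mu}\,j_\mu ,
\]
and by (\ref{eq:signs}) no term on the right is positive.
\end{proof}

\subsection{Reaching threshold requires an initial slope above the mean slope}

\begin{theorem}[van Elburg and van Ooyen]
\label{thm:main}
Assume (\ref{eq:cond}), $\theta>0$ and $m_0<\theta$. If $m$ reaches $\theta$,
and does so first at time $T$, then
\begin{equation}
m_0'>\frac{\theta-m_0}{T-t_0}>0 .
\label{eq:main}
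\end{equation}
Consequently, if $m_0'\leq0$ then $m(t)<\theta$ for all $t\geq t_0$, and if
$m_0'>0$ then $m(t)<\theta$ for $t_0\leq t\leq t_e$.
\end{theorem}

\begin{proof}
Threshold is reached from below, so $m'(T)\geq0$ and
$I(T)=m'(T)+k_m\theta>0$. By Lemma~\ref{lem:current} the function $e^{kt}I$ is
nonincreasing. Hence $I>0$ on all of $[t_0,T]$, and there $I'\leq-kI<0$.
Differentiating (\ref{eq:mem}) gives $m''+k_m m'=I'$, so
\begin{equation}
\bigl(e^{k_m(t-t_0)}m'\bigr)'=e^{k_m(t-t_0)}I'<0\quad\text{on }[t_0,T].
\label{eq:slope}
\end{equation}
By the mean value theorem there is an $s\in(t_0,T)$ with
$m'(s)=(\theta-m_0)/(T-t_0)>0$. From (\ref{eq:slope}) we get
\[
m_0'>e^{k_m(s-t_0)}m'(s)>m'(s),
\]
which is (\ref{eq:main}). A crossing thus forces both $m_0'>0$ and $T>t_e$,
and the last two assertions follow.
\end{proof}

\subsection{Summary and consequences}

Theorem~\ref{thm:main} justifies both decisions of the scheme, whether the
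neuron starts above or below rest, and the proof is complete at this point.
The same lines also give the tangent bound of Ref.~\cite{EO} and the
convergence of the iteration.

\begin{corollary}
\label{cor:more}
Assume (\ref{eq:cond}).
\begin{enumerate}
\item[(a)] For all $t\geq t_0$ we have
$m(t)\leq\max\{0,\;m_0,\;m_0+m_0'(t-t_0)\}$.
\item[(b)] If $m_0<\theta$ and $m$ first reaches $\theta>0$ at time $T$, then
$m$ is strictly increasing and strictly concave on $[t_0,T]$, and the Newton
iterates $t_{n+1}=t_n+(\theta-m(t_n))/m'(t_n)$ increase to $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $m(t)>\max\{0,m_0\}$, apply the theorem with the value $m(t)$ as
threshold. Then $T\leq t$, and (\ref{eq:main}) gives
$m(t)-m_0<m_0'(T-t_0)\leq m_0'(t-t_0)$.

(b) By (\ref{eq:slope}) and $m'(T)\geq0$ we have $m'>0$ on $[t_0,T)$, and so
$m''=I'-k_m m'<0$ there. The theorem, applied with starting time $t_n$, gives
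$t_n<t_{n+1}<T$ by induction. The iterates therefore have a limit $t_*\leq T$.
Since $\theta-m(t_n)=m'(t_n)(t_{n+1}-t_n)\to0$, we have $m(t_*)=\theta$ and
hence $t_*=T$.
\end{proof}

For $m_0\geq0$ and $m_0'>0$, part (a) is equation (21) of Ref.~\cite{EO}.
The convergence in part (b) is the classical behavior of Newton's method for
an increasing concave function.

\section{Discussion}
\label{sec:discussion}

We have derived the theorem of van Elburg and van Ooyen from the single
inequality $I'\leq-kI$. The synapses enter only through this inequality, which
explains why the membrane time constant and the inhibitory rise times play no
role. It also shows that Theorem~\ref{thm:main} holds for any continuously
differentiable input current that satisfies $I'\leq-kI$ with some $k>0$. We
make no claim about slowly rising excitation, such as NMDA currents, which
violates the inequality, or about conductance-based synapses.

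Condition (\ref{eq:cond}) cannot be weakened if the theorem is to hold for all
states with the signs (\ref{eq:signs}). The reason is the unmasking of
excitation by rapidly fading inhibition, as described in Ref.~\cite{EO}.
Suppose that $\tau_{e_\nu}>\tau_{i_\mu}$ for one pair. Start at $t_0=0$ with
$a_{e_\nu}e_\nu=-a_{i_\mu}i_\mu=A>0$ and with all other variables, including
$m$, equal to zero. Then $m_0'=0$, so the scheme waits for input, while
\[
m(t)=A\int_0^t e^{-k_m(t-s)}\bigl(e^{-k_{e_\nu}s}-e^{-k_{i_\mu}s}\bigr)\,ds .
\]
The integral is positive for $t>0$, so threshold is crossed when $A$ is large
enough.

Finally, the generalized Carnevale-Hines lemma is presented in Ref.~\cite{EO}
as a tool of independent interest. It says that, for real $\alpha$ and $t$,
the left side of
\[
\frac{e^{-\alpha t}-e^{-\beta t}}{\beta-\alpha}
=\int_0^t e^{-\alpha(t-s)-\beta s}\,ds
\]
extends continuously to $\beta=\alpha$ and is nonincreasing in $\beta$. We did
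not need this lemma, but it can be read off from the standard convolution
formula just displayed. The right side is smooth in $\beta$, and its
derivative $-\int_0^t s\,e^{-\alpha(t-s)-\beta s}\,ds$ is negative for every
real $t\neq0$.

\end{document}
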